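\documentclass[reqno,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Maximum of the R\'{e}nyi entropy of every order\\ for occupancy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We throw $n$ balls independently into $d$ boxes, each ball with its own distribution, and maximize the R\'{e}nyi entropy of the vector of loads when its mean is given. If the mean loads are equal, the multinomial distribution is a maximizer for every order $\alpha\in[0,\infty]$. The inequality behind this result connects the maximum entropy property at $\alpha=1$ with the van der Waerden inequality at $\alpha=\infty$. For equal loads, $\alpha>1$ and $n\ge d$, the maximum is robust, with a constant independent of $n$ and $d$. For arbitrary positive means and $1<\alpha<\infty$ we bound the entropy of all Lorentzian distributions. When the means lie in a fixed compact subset of $(0,\infty)$, this bound gives the maximum up to $O(\sqrt{d\log d})$, and the multinomial distribution can miss it by an amount of order $d$. Finally, the R\'{e}nyi entropies of $B(n,\lambda/n)$ are non-decreasing in $n$ for all orders if and only if $\lambda\ge1$.
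\medskip

\noindent\textbf{Keywords:} R\'{e}nyi entropy, Maximum entropy, Multinomial distribution, Lorentzian polynomial, Robustness.
\medskip

\noindent\textbf{Mathematics Subject Classification (2020):} 94A17, 60E15, 15A15.

\section{Introduction}
For a discrete distribution $p$, the entropy of order $\alpha$ introduced by R\'{e}nyi \cite{Renyi} is
\begin{align*}
\HH_\alpha(p)=\frac1{1-\alpha}\log\sum_k p(k)^\alpha,\quad \alpha>0,\ \alpha\ne1.
\end{align*}
The orders $0$, $1$ and $\infty$ are defined by continuity, so $\HH_1$ is the Shannon entropy and $\HH_\infty(p)=-\log\max_kp(k)$. Let $n\ge1$, $d\ge2$, and let $A=(a_{ij})$ be a stochastic $n\times d$ matrix with rows $a_1,\ldots,a_n$. Suppose that $n$ balls are thrown independently and that ball $i$ falls into box $j$ with probability $a_{ij}$. The vector of loads $X_A$ takes values in $\Delta=\{k\in\mathbb Z_+^d:k_1+\ldots+k_d=n\}$. Its distribution $p_A$, often called Poisson multinomial, has the generating polynomial
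\begin{align*}
P_A(x)=\sum_{k\in\Delta}p_A(k)x^k=\prod_{i=1}^n\langle a_i,x\rangle,
\end{align*}
and its mean $\mu$ is the vector of column sums of $A$. We ask how large $\HH_\alpha(p_A)$ can be when $\mu$ is given. The natural candidate is the multinomial distribution $m_\mu$ with $n$ trials and probabilities $\mu_j/n$. For $d=2$ the question concerns sums of independent Bernoulli variables, and the candidate is the binomial distribution $B(n,\mu_1/n)$.

For the Shannon entropy the answer is classical. Shepp and Olkin \cite{SO} and Mateev \cite{Mateev} proved that the binomial distribution is the maximizer among Bernoulli sums. Harremo\"{e}s \cite{Har} showed that the entropy of $B(n,\lambda/n)$ increases to that of the Poisson distribution. Extensions to ultra log-concave distributions can be found in \cite{Joh,Yu}, and in higher dimensions in \cite{CW}. Buryak and Mishura \cite{BM} proved that $\HH_\alpha(B(n,\lambda/n))\to\HH_\alpha(Poi(\lambda))$ for all $\alpha>0$, which raises the question whether the monotonicity and the maximum property also hold for all orders. Below order one the situation resembles the Shannon case. In particular, the entropy of a Bernoulli sum is concave in the parameters, by Hillion and Johnson \cite{HJ} for $\alpha=1$ and by Wang \cite{Wang} for $\alpha<1$. Above order one there are obstacles. Concavity fails for every $\alpha>1$ \cite{Wang}, and Marsiglietti and Melbourne \cite{MM} observed that the binomial and Poisson distributions are not maximizers when the mean is small. On the positive side, Hoeffding's inequality for probabilities of intervals \cite{Hoeff} shows that the binomial distribution is a maximizer for all orders when $d=2$ and the mean is an integer.

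Our main result is that, in every dimension, the maximum property holds for all orders when the mean loads are equal:
\begin{align*}
\HH_\alpha(p_A)\le\HH_\alpha(m_\mu),\quad 0\le\alpha\le\infty,\quad\text{if }\mu_1=\ldots=\mu_d.
\end{align*}
For $\alpha>1$ it follows from a stronger inequality whose limit, for $n=d$ and $\alpha\to\infty$, is the van der Waerden bound $\per A\ge n!/n^n$ of Egorychev \cite{Ego} and Falikman \cite{Fal}. Thus the maximum entropy theorem and the bound for the permanent are the two ends of one family. Our proof uses Gurvits's form of that bound \cite{Gur} and the theory of Lorentzian polynomials of Br\"{a}nd\'{e}n and Huh \cite{BH}. For equal loads, $\alpha>1$ and $n\ge d$ we also show that almost maximal entropy forces $A$ to be almost uniform, with a constant depending only on $\alpha$.

For unequal loads the answer changes at $\alpha=1$. For $1<\alpha<\infty$ we prove the bound $\sum_jh_\alpha(\mu_j)$, with an explicit function $h_\alpha$, for every distribution with a Lorentzian generating polynomial. When the means stay in a compact subset of $(0,\infty)$, it is attained up to $O(\sqrt{d\log d})$ by separating the boxes into groups with nearly equal loads. The multinomial distribution can be worse by an amount of order $d$. For $d=2$ we find exactly the means for which the binomial distribution is a maximizer for all orders, and this answers the question raised by \cite{BM}. We do not find the exact maximizer for general unequal loads, and we do not know whether the exact result for equal loads extends to all Lorentzian distributions.

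Section \ref{sec_2} treats equal loads, Section \ref{sec_3} deals with robustness, and Section \ref{sec_4} with unequal loads. The facts on Lorentzian polynomials and two elementary estimates are collected in Section \ref{sec_5}.

\section{Maximum of the R\'{e}nyi entropy for equal loads}\label{sec_2}
We call a stochastic matrix $A$ \emph{balanced} if all its column sums equal $\lambda=n/d$. Let $J$ be the matrix with all entries $1/d$, and put
$$m(k)=p_J(k)=\frac{n!}{d^n\,k!},\qquad k!=k_1!\cdots k_d!.$$
We write $\one$ for a vector of ones and $D_v=\sum_jv_j\partial_j$. A homogeneous polynomial with non-negative coefficients is \emph{Lorentzian} if it and each of its partial derivatives of any order is either zero or log-concave on the positive orthant. Log-concave sequences are assumed to be non-negative and to have no internal zeros.

\subsection{Mean values of log-concave products}
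With a function $\Psi$ on $\Delta$ we associate the polynomial $Q_\Psi(x)=\sum_{k\in\Delta}\Psi(k)x^k/k!$. Since $\partial^kQ_\Psi=\Psi(k)$ for $k\in\Delta$, we have
\begin{equation}\label{eq_pair}
E\Psi(X_A)=P_A(\partial)Q_\Psi=D_{a_1}\cdots D_{a_n}Q_\Psi.
\end{equation}
If $\Psi(k)=\prod_j\phi_j(k_j)$ with positive log-concave sequences $\phi_j$, then $Q_\Psi$ is Lorentzian. This follows from Lemma \ref{lem_lor}$(iii)$ applied to $(x_1+\ldots+x_d)^n/n!$.

\begin{lemma}\label{lem_prod}
Let $\phi$ be a positive log-concave sequence and $\Phi(k)=\prod_j\phi(k_j)$. Then $E\Phi(X_A)\ge E\Phi(X_J)$ for every balanced $A$.
\end{lemma}
\begin{proof}
The polynomial $q(t)=Q_\Phi(t_1a_1+\ldots+t_na_n)$ is Lorentzian of degree $n$ in $n$ variables. By \eqref{eq_pair} and the balance condition,
\begin{align*}
\partial_1\cdots\partial_nq=E\Phi(X_A),\qquad
\frac{n!}{n^n}\,q(\one)=n!\,Q_\Phi(\one/d)=E\Phi(X_J).
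\end{align*}
Since $Q_\Phi$ is symmetric, its gradient at $\lambda\one$ is proportional to $\one$. Hence $\partial_iq(\one)=\langle a_i,\nabla Q_\Phi(\lambda\one)\rangle$ does not depend on $i$, and by Euler's identity it equals $q(\one)$. Thus $q/q(\one)$ generates a distribution with mean $\one$, and Jensen's inequality gives $q(t)\ge q(\one)\,t_1\cdots t_n$ for positive $t$. It remains to apply Gurvits's inequality, Lemma \ref{lem_lor}$(iv)$.
\end{proof}

\subsection{The multinomial distribution is a maximizer for every order}
\begin{theorem}\label{thm_main}
Let $A$ be a balanced $n\times d$ matrix. Then
\begin{itemize}
\item[$(i)$] $\HH_\alpha(p_A)\le\HH_\alpha(m)$ for all $0\le\alpha\le\infty$. For $0<\alpha<\infty$ equality holds only if $A=J$.
\item[$(ii)$] For $1<\alpha<\infty$,
\begin{equation}\label{eq_main}
\HH_\alpha(m)-\HH_\alpha(p_A)\ge\frac{\alpha}{\alpha-1}\log\frac{\sum_kp_A(k)m(k)^{\alpha-1}}{\sum_km(k)^\alpha}\ge0.
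\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Let $\alpha>1$. The first inequality in \eqref{eq_main} is H\"{o}lder's inequality $\sum p_Am^{\alpha-1}\le\norm{p_A}_\alpha\norm{m}_\alpha^{\alpha-1}$, which is strict unless $p_A=m$. The second one is Lemma \ref{lem_prod} with $\phi(l)=(l!)^{1-\alpha}$.

Let $0<\alpha<1$. Here the balance condition is not needed, so let $A$ have any positive column sums $\mu_j$. The sequence $(l!)^{1-\alpha}$ is the moment sequence of a non-negative random variable $\xi$, see \cite{Berg}. Take independent copies $\xi_j$ of $\xi$ and put $\zeta_j=\mu_j^{\alpha-1}\xi_j$. Then $m_\mu(k)^{\alpha-1}=c\,E\zeta^k$, where $c$ does not depend on $k$. By the inequality between the geometric and arithmetic means,
\begin{align*}
\sum p_Am_\mu^{\alpha-1}=c\,E\prod_i\langle a_i,\zeta\rangle\le c\,E\left(\frac{\langle\mu,\zeta\rangle}n\right)^n=\sum m_\mu^\alpha.
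\end{align*}
H\"{o}lder's inequality now gives
\begin{align*}
\sum p_A^\alpha\le\left(\sum p_Am_\mu^{\alpha-1}\right)^\alpha\left(\sum m_\mu^\alpha\right)^{1-\alpha}\le\sum m_\mu^\alpha,
\end{align*}
with equality only if $p_A=m_\mu$.

The orders $0,1,\infty$ follow by continuity. Moreover, $\sum(p_A-m)m^{\alpha-1}$ vanishes at $\alpha=1$ and is non-negative for $\alpha>1$. Hence $\sum(p_A-m)\log m\ge0$, so $\HH_1(m)-\HH_1(p_A)$ is at least the Kullback--Leibler divergence $D(p_A\|m)$. Thus equality at any $0<\alpha<\infty$ implies $P_A=P_J$, and $A=J$ by unique factorization.
\end{proof}

\begin{remark}\label{rem_main}
For $n=d$ the distribution $m$ has the unique mode $\one$, and $p_A(\one)=\per A$. Therefore the ratio in \eqref{eq_main} tends to $\per A/(n!/n^n)$ as $\alpha\to\infty$, and we recover the van der Waerden inequality. Note also that for $0\le\alpha\le1$ the proof gives $\HH_\alpha(p_A)\le\HH_\alpha(m_\mu)$ for any positive mean $\mu$.
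\end{remark}

\section{Robustness of the maximum}\label{sec_3}
We next ask how far from $J$ a balanced matrix can be if its entropy is almost maximal. The distance is measured by the average $\chi^2$-divergence of the rows from the uniform distribution,
$$\delta(A)=\frac dn\sum_{i,j}\left(a_{ij}-\frac1d\right)^2.$$
For $n=d$ this is the squared Frobenius norm of $A-J$.

\begin{theorem}\label{thm_rob}
For every $1<\alpha\le\infty$ there exists $c_\alpha>0$ such that for all $n\ge d\ge2$ and all balanced $n\times d$ matrices $A$,
$$\HH_\alpha(m)-\HH_\alpha(p_A)\ge c_\alpha\min\{\delta(A),1\}.$$
One constant serves for all $\alpha\ge2$.
\end{theorem}

For fixed $n,d$ and finite $\alpha$, the left-hand side is smooth near $J$ and is minimal at $J$. So it is $O(\delta(A))$, and the power of $\delta(A)$ cannot be improved.

For the proof fix $1<\alpha<\infty$ and put
\begin{align*}
F_A(\theta)=\frac{\sum_kp_A(k)m(k)^{\alpha-1}e^{\langle\theta,k-\lambda\one\rangle}}{\sum_km(k)^\alpha},\qquad
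R(A)=\inf_{\theta\in\mathbb R^d}F_A(\theta).
\end{align*}
The infimum is attained, because $\lambda\one=EX_A$ lies in the relative interior of the convex hull of the support of $p_A$. By \eqref{eq_main},
\begin{equation}\label{eq_R}
\HH_\alpha(m)-\HH_\alpha(p_A)\ge\log F_A(0)\ge\log R(A).
\end{equation}

\subsection{Reduction to a neighborhood of the uniform matrix}
The following argument adapts the analysis of minimizers of the permanent by London \cite{London} and Egorychev \cite{Ego}. The additional minimization in $\theta$ makes this possible.

\begin{lemma}\label{lem_desc}
Let $\delta_0>0$, and suppose that the set of balanced matrices with $\delta(A)\ge\delta_0$ is not empty. Then $R$ attains its minimum over this set at a matrix with $\delta(A)=\delta_0$.
\end{lemma}
\begin{proof}
If $A'\to A$, then $p_{A'}\ge(1-o(1))p_A$ on $\Delta$, whence $R(A')\ge(1-o(1))R(A)$. So $R$ is lower semicontinuous, and its minimizers form a non-empty compact set. Take a minimizer $A$ with the least $\delta(A)$, and suppose that $\delta(A)>\delta_0$. Put $R=R(A)$ and choose $\theta$ with $F_A(\theta)=R$. By \eqref{eq_pair},
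$$G(A'):=F_{A'}(\theta)=D_{a'_1}\cdots D_{a'_n}Q$$
with a Lorentzian polynomial $Q$. Since $G(A')\ge R(A')$, the matrix $A$ is a local minimum of $G$ on the polytope of balanced matrices.

For $i\ne l$ let $C(v,w)=D_vD_w\prod_{r\ne i,l}D_{a_r}Q$. Then $C(a_i,a_l)=R$, and Lemma \ref{lem_lor}$(ii)$ gives
\begin{equation}\label{eq_AF}
C(a_i,a_i)\,C(a_l,a_l)\le R^2.
\end{equation}
We claim that $\theta$ and two rows $a_i\ne a_l$ can be chosen so that $C(a_i,a_i)=C(a_l,a_l)$.

First, let the stochastic matrix $AA^T/\lambda$ be irreducible. Denote $g_{ij}=\partial G/\partial a_{ij}$ at $A$. There are Lagrange multipliers $u_i,v_j$ such that $g_{ij}\ge u_i+v_j$, with equality whenever $a_{ij}>0$. Linearity in each row gives $\sum_ja_{ij}g_{ij}=R$, and $\nabla F_A(\theta)=0$ gives $\sum_ia_{ij}g_{ij}=\lambda R$. Consequently,
$$u+Av=R\one,\qquad A^Tu+\lambda v=\lambda R\one.$$
Hence $u=AA^Tu/\lambda$, so $u$ is constant. Take any two different rows, which exist because $A\ne J$. Then
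$$C(a_l,a_l)=\sum_ja_{lj}g_{ij}\ge u_i+\langle a_l,v\rangle=R,$$
and likewise $C(a_i,a_i)\ge R$. By \eqref{eq_AF} both are equal to $R$.

Second, let $AA^T/\lambda$ be reducible. Then there is a proper non-empty set $I$ of rows supported in a set $S$ of columns on which all other rows vanish, and $|I|=\lambda|S|$. Take $i\in I$ and $l\notin I$. Adding $s$ to all $\theta_j$ with $j\in S$ does not change $F_A(\theta)$, while it multiplies the positive numbers $C(a_i,a_i)$ and $C(a_l,a_l)$ by $e^s$ and $e^{-s}$. A suitable $s$ makes them equal, and the claim is proved.

By the claim and \eqref{eq_AF}, the vector $w=a_i-a_l$ satisfies $C(w,w)\le0$. Replace the two rows by $a_i-\varepsilon w$ and $a_l+\varepsilon w$. For small $\varepsilon>0$ we get a balanced matrix $A'$ with $\delta_0\le\delta(A')<\delta(A)$ and
$$R(A')\le G(A')=R+\varepsilon(1-\varepsilon)C(w,w)\le R.$$
This contradicts the choice of $A$.
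\end{proof}

\subsection{Behavior near the uniform matrix}
In this subsection $n\ge d$, and $C$ and the constants in $O(\cdot)$ are absolute. For $w\in\mathbb C^d$ put $\norm w^2=\lambda\sum_j|w_j|^2$. Since $\lambda\ge1$, we have $|w_j|\le\norm w$. Let $\nu_\theta$ be the distribution on $\Delta$ proportional to $m(k)^\alpha e^{\langle\theta,k\rangle}$, let $\mu^\theta$ be its mean, and let $Q_\theta$ be its generating polynomial. This polynomial is Lorentzian, so by log-concavity
\begin{equation}\label{eq_tangent}
Q_\theta(x)\le\exp\langle\mu^\theta,x-\one\rangle,\quad x\in[0,\infty)^d.
\end{equation}
By symmetry $\mu^0=\lambda\one$, and therefore $\log F_J(\theta)=D(\nu_0\|\nu_\theta)\ge0$. Lemma \ref{lem_var} provides $\kappa>0$, depending only on $\min\{\alpha,2\}$, such that for $K$ with distribution $\nu_0$
\begin{equation}\label{eq_gap}
E\langle v,K\rangle^2\le(1-\kappa)\norm v^2\quad\text{for all real }v\perp\one.
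\end{equation}

\begin{lemma}\label{lem_tilt}
There exists $\eta>0$, depending only on $\kappa$, such that if $F_J(\theta)\le e^\eta$, then for all $j$ and all real $v\perp\one$,
$$\mu_j^\theta\le2\lambda,\qquad|\langle v,\mu^\theta\rangle|\le\norm v,\qquad D_v^2Q_\theta(\one)\le-\frac\kappa2\norm v^2.$$
\end{lemma}
\begin{proof}
By Pinsker's inequality, we can couple $K\sim\nu_0$ and $K'\sim\nu_\theta$ so that $\tau=\Prob(K\ne K')\le\sqrt\eta\le1/2$. If a random variable $Z$ vanishes on $\{K=K'\}$, then
\begin{equation}\label{eq_Z}
(EZ)^2\le\tau EZ^2,\quad\text{and hence}\quad(EZ)^2\le2\tau\Var Z.
\end{equation}
Inequality \eqref{eq_tangent} gives, for all real $v$,
\begin{equation}\label{eq_mgf}
Ee^{\langle v,K'-\mu^\theta\rangle}\le\exp\sum_j\mu_j^\theta(e^{v_j}-1-v_j),
\end{equation}
and the same holds for $K$ with $\theta=0$. In particular, $\Var K_j'\le\mu_j^\theta$ and $\Var K_j\le\lambda$. With $Z=K_j'-K_j$ we obtain $(\mu_j^\theta-\lambda)^2\le4\tau(\mu_j^\theta+\lambda)$. Since $\lambda\ge1$, this means that $\mu_j^\theta=\lambda(1+O(\sqrt\tau))$.

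Now let $v\perp\one$ and $\norm v=1$. Then $|v_j|\le1$, so \eqref{eq_mgf} for $\pm v$ bounds the fourth central moments of $\langle v,K\rangle$ and $\langle v,K'\rangle$ by an absolute constant. Applying \eqref{eq_Z} first to $\langle v,K'-K\rangle$ and then to $\langle v,K'\rangle^2-\langle v,K\rangle^2$, we get
$$\langle v,\mu^\theta\rangle=O(\sqrt\tau),\qquad E\langle v,K'\rangle^2=E\langle v,K\rangle^2+O(\sqrt\tau).$$
Therefore, by \eqref{eq_gap},
$$D_v^2Q_\theta(\one)=E\langle v,K'\rangle^2-\sum_j\mu_j^\theta v_j^2\le-\kappa+O(\sqrt\tau).$$
All three estimates follow if $\eta$ is small enough.
\end{proof}

\begin{lemma}\label{lem_loc}
There exists $\delta_0\in(0,1]$, depending only on $\kappa$, such that every balanced $A$ with $\delta(A)\le\delta_0$ satisfies $R(A)\ge1+\kappa\delta(A)/8$.
\end{lemma}
\begin{proof}
Write $\delta=\delta(A)$ and $a_i=(\one+b_i)/d$. Then $b_i\perp\one$, $\sum_ib_i=0$ and $\sum_i\norm{b_i}^2=n^2\delta$. Assume first that $F_J(\theta)\le e^\eta$. A form $g$ of degree $s$ satisfies $D_{\one}^sg=s!\,g(\one)$, so \eqref{eq_pair} gives
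\begin{equation}\label{eq_exp}
\frac{F_A(\theta)}{F_J(\theta)}=\sum_{r=0}^n\frac{(n-r)!}{n!}\,T_r,\qquad
T_r=\sum_{|I|=r}\Bigl(\prod_{i\in I}D_{b_i}\Bigr)Q_\theta(\one).
\end{equation}
Here $T_0=1$, $T_1=0$, and by Lemma \ref{lem_tilt}
$$T_2=-\frac12\sum_iD_{b_i}^2Q_\theta(\one)\ge\frac\kappa4n^2\delta.$$

To bound $|T_r|$ for $r\ge2$, let $\xi_1,\ldots,\xi_n$ be independent copies of $\xi=3e^{\mathrm i\varphi}$, where $\varphi$ has on $[0,2\pi]$ the density
$$\frac1{2\pi}\Bigl(1+2\sum_{r\ge2}(-1)^r(1-r)3^{-r}\cos r\varphi\Bigr).$$
This function is positive, since $2\sum_{r\ge2}(r-1)3^{-r}=1/2$. We have $E\xi^r=(-1)^r(1-r)$, that is, $Ee^{\xi z}=(1+z)e^{-z}$. Put $W=\sum_i\xi_ib_i$. Since $\sum_iD_{b_i}=0$,
\begin{align*}
\sum_rs^rT_r=\Bigl(\prod_i(1+sD_{b_i})e^{-sD_{b_i}}\Bigr)Q_\theta(\one)=EQ_\theta(\one+sW).
\end{align*}
Thus $T_r=Eq_r(W)$, where $q_r(w)$ is the part of degree $r$ of $Q_\theta(\one+w)$. For complex $w$ with $\sum_jw_j=0$, we use \eqref{eq_tangent}, Lemma \ref{lem_tilt} and the inequality $|1+z|-1\le\operatorname{Re}z+|z|^2/2$ to get
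$$|Q_\theta(\one+w)|\le\exp\sum_j\mu_j^\theta(|1+w_j|-1)\le\exp(\norm w+\norm w^2).$$
Cauchy's estimate on the circle $\norm{sw}=\sqrt r$ yields $|q_r(w)|\le e^{2r}r^{-r/2}\norm w^r$. The $\xi_i$ are bounded and centered, so Hoeffding's tail bound gives $(E|W_j|^r)^{2/r}\le Cr\sum_ib_{ij}^2$. By Minkowski's inequality, $(E\norm W^r)^{2/r}\le Crn^2\delta$. Hence $|T_r|\le(Cn\sqrt\delta)^r$.

Since $(n-r)!/n!\le(e/n)^r$, the $r$th term of \eqref{eq_exp} is at most $(C\sqrt\delta)^r$ in absolute value for $r\ge2$. If $\delta_0$ is small in terms of $\kappa$, we conclude that
\begin{equation}\label{eq_two}
1+\frac\kappa8\delta\le\frac{F_A(\theta)}{F_J(\theta)}\le1+C\delta<e^\eta\quad\text{whenever }F_J(\theta)\le e^\eta.
\end{equation}
As $F_J\ge1$, this gives $F_A(\theta)\ge1+\kappa\delta/8$ for such $\theta$. If $F_J(\theta)>e^\eta$, choose $\theta'$ on the segment $[0,\theta]$ with $F_J(\theta')=e^\eta$. By \eqref{eq_two}, $F_A(\theta')\ge e^\eta>F_A(0)$. Convexity of $F_A$ then gives $F_A(\theta)\ge F_A(\theta')\ge1+\kappa\delta/8$.
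\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rob}]
Lemmas \ref{lem_desc} and \ref{lem_loc} give $R(A)\ge1+\frac\kappa8\min\{\delta(A),\delta_0\}$ for every balanced $A$, and \eqref{eq_R} finishes the proof for finite $\alpha$. The constants are the same for all $\alpha\ge2$, so we may let $\alpha\to\infty$.
\end{proof}

\section{Maximum of the R\'{e}nyi entropy for unequal loads}\label{sec_4}
In the next two subsections $1<\alpha<\infty$ is fixed. Denote by $\pi_\lambda$ the Poisson distribution with mean $\lambda>0$. For a non-negative sequence $f$ put $\capa_\lambda(f)=\inf_{t>0}\sum_lf(l)t^{l-\lambda}$, and define
$$\psi_\lambda(t)=\sum_{l\ge0}\pi_\lambda(l)^\alpha t^{l-\lambda},\qquad
h_\alpha(\lambda)=\frac1{1-\alpha}\log\min_{t>0}\psi_\lambda(t).$$
The function $\log\psi_\lambda$ has a positive second derivative in $\log t$ and tends to infinity at both ends. Hence it has a unique minimum point $t_\lambda$, and both $t_\lambda$ and $h_\alpha(\lambda)$ are smooth in $\lambda$. A random variable $N$ with probabilities proportional to $\pi_\lambda(l)^\alpha t_\lambda^l$ satisfies $EN=\lambda$ and $EN^\alpha=\lambda^\alpha t_\lambda$. Since $EN^\alpha>(EN)^\alpha$ and $EN^\alpha\ge EN$, we get
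\begin{equation}\label{eq_t}
t_\lambda>1,\qquad t_\lambda\ge\lambda^{1-\alpha}.
\end{equation}
In particular, $h_\alpha(\lambda)$ is strictly greater than $\HH_\alpha(Poi(\lambda))$.

\subsection{Upper bound for Lorentzian distributions}
A distribution on $\Delta$ is called Lorentzian if its generating polynomial is Lorentzian. This class contains all $p_A$, all strongly Rayleigh measures on sets of a fixed size, and the uniform distribution on the bases of any matroid \cite{BH}. We eliminate the variables one at a time, as in the capacity method of \cite{Gur,GL}. The one-dimensional step uses the standard comparison of distributions with a log-concave ratio, see \cite{Yu}.

\begin{lemma}\label{lem_cap}
Let $f$ be a finitely supported sequence such that $l!f(l)$ is log-concave. Then for all $\lambda>0$ and $\beta\ge0$,
$$\capa_\lambda(f\pi_\lambda^\beta)\ge\capa_\lambda(f)\,\capa_\lambda(\pi_\lambda^{1+\beta}).$$
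\end{lemma}
\begin{proof}
We omit the index $\lambda$. If $\lambda$ is outside the convex hull of the support of $f$, then $\capa(f)=0$. If $\lambda$ is an endpoint of this hull, then $\capa(f)=f(\lambda)$ and $\capa(f\pi^\beta)=f(\lambda)\pi(\lambda)^\beta$. The claim then follows from $\sum_l\pi(l)^{1+\beta}\le\pi(\lambda)^\beta$, which holds because the integer $\lambda$ is a mode of $\pi$.

Otherwise put $g(\beta)=\log\capa(f\pi^\beta)-\log\capa(\pi^{1+\beta})$. Both infima are attained at unique points $t_1,t_2$, which depend smoothly on $\beta$. The distributions $\rho_1\propto f\pi^\beta t_1^l$ and $\rho_2\propto\pi^{1+\beta}t_2^l$ have mean $\lambda$, and
$$g'(\beta)=\sum_l(\rho_1(l)-\rho_2(l))\log\pi(l).$$
The ratio $\rho_1/\rho_2$ is log-concave, so $\{\rho_1\ge\rho_2\}$ is a non-empty finite interval of integers. By concavity of $\log\pi$, there is an affine function $L$ such that $\log\pi-L$ is non-negative on this interval and non-positive outside it. Hence $g'=\sum(\rho_1-\rho_2)(\log\pi-L)\ge0$. Finally, $g(0)=\log\capa(f)$, because $\capa(\pi)=1$.
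\end{proof}

\begin{theorem}\label{thm_lor}
Let $1<\alpha<\infty$, and let $p$ be a Lorentzian distribution on $\Delta$ with positive means $\mu_1,\ldots,\mu_d$. Then
$$\HH_\alpha(p)\le\sum_{j=1}^dh_\alpha(\mu_j).$$
\end{theorem}
\begin{proof}
Put $c_j=\psi_{\mu_j}(t_{\mu_j})$ and $\phi_j(l)=\bigl(\pi_{\mu_j}(l)^\alpha t_{\mu_j}^{l-\mu_j}\bigr)^{(\alpha-1)/\alpha}$. These sequences are positive and log-concave. We show by induction on $j=0,\ldots,d$ that for all positive $x_{j+1},\ldots,x_d$,
\begin{equation}\label{eq_ind}
\sum_kp(k)\prod_{i\le j}\phi_i(k_i)\prod_{i>j}x_i^{k_i}\ge\prod_{i\le j}c_i\prod_{i>j}x_i^{\mu_i}.
\end{equation}
For $j=0$ this is Jensen's inequality. Assume \eqref{eq_ind} for $j-1$, fix $x_{j+1},\ldots,x_d$, and write its left-hand side as $\sum_lf(l)x_j^l$. The polynomial $\sum_lf(l)x^ly^{n-l}$ is obtained from the generating polynomial of $p$ by the multipliers $\phi_1,\ldots,\phi_{j-1}$ and a non-negative linear substitution. By Lemma \ref{lem_lor} it is Lorentzian, so $f(l)/\binom nl$ is log-concave, and hence so is $l!f(l)$. The induction hypothesis says that $\capa_{\mu_j}(f)\ge\prod_{i<j}c_i\prod_{i>j}x_i^{\mu_i}$. By Lemma \ref{lem_cap},
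$$\sum_lf(l)\phi_j(l)\ge\capa_{\mu_j}(f\pi_{\mu_j}^{\alpha-1})\ge c_j\capa_{\mu_j}(f),$$
which proves \eqref{eq_ind} for $j$.

Now take $j=d$. Since $\sum_l\phi_j(l)^{\alpha/(\alpha-1)}=c_j$, H\"{o}lder's inequality gives
$$\prod_jc_j\le\sum_kp(k)\prod_j\phi_j(k_j)\le\norm p_\alpha\prod_jc_j^{(\alpha-1)/\alpha}.$$
Thus $\sum_kp(k)^\alpha\ge\prod_jc_j$, as required.
\end{proof}

\subsection{Sharpness of the bound when the number of boxes grows}
\begin{theorem}\label{thm_sharp}
Let $1<\alpha<\infty$.
\begin{itemize}
\item[$(i)$] For $0<\lambda_-<\lambda_+$ there exists $C=C(\alpha,\lambda_-,\lambda_+)$ with the following property. For every $d\ge2$ and every $\mu\in[\lambda_-,\lambda_+]^d$ with an integer sum $n$,
$$\sum_jh_\alpha(\mu_j)-C\sqrt{d\log d}\le\max_{A:\,EX_A=\mu}\HH_\alpha(p_A)\le\sum_jh_\alpha(\mu_j).$$
\item[$(ii)$] There exist $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$ and $c>0$ with the following property. If $n$ is large, $d=2n$, and $\mu$ has $n$ coordinates $\lambda_1$ and $n$ coordinates $\lambda_2$, then
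$$\HH_\alpha(m_\mu)\le\max_{A:\,EX_A=\mu}\HH_\alpha(p_A)-cd.$$
\end{itemize}
\end{theorem}
\begin{proof}
$(i)$ The upper bound is Theorem \ref{thm_lor}. Divide $[\lambda_-,\lambda_+]$ into $M=\lceil\sqrt{d/\log d}\,\rceil$ equal intervals, and group the boxes according to the interval containing $\mu_j$. For a non-empty group $S$, let $\lambda_S$ be the left end of its interval, and throw $n_S=\lfloor\lambda_S|S|\rfloor$ balls uniformly into $S$. The missing means $\mu_j-n_S/|S|$ are non-negative and have an integer sum. We supply them by throwing the remaining balls with probabilities proportional to these numbers. Adding an independent vector does not increase the $\ell_\alpha$-norm of a distribution. So the resulting matrix satisfies $\HH_\alpha(p_A)\ge\sum_S\HH_\alpha(m_S)$, where
$$m_S(k)=\frac{\prod_{j\in S}\pi_{\lambda_S}(k_j)}{\pi_{\lambda_S|S|}(n_S)},\qquad\sum_{j\in S}k_j=n_S.$$
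The denominator is the largest probability of a Poisson distribution with variance at most $\lambda_+d$. By Chebyshev's inequality it is at least a constant times $d^{-1/2}$. With $t=t_{\lambda_S}$ we therefore have
$$\sum_km_S(k)^\alpha\le Cd^{\alpha/2}\,t^{\lambda_S|S|-n_S}\,\psi_{\lambda_S}(t)^{|S|}.$$
On $[\lambda_-,\lambda_+]$ the function $t_\lambda$ is bounded and $h_\alpha$ is Lipschitz. Hence $\HH_\alpha(m_S)\ge|S|h_\alpha(\lambda_S)-C\log d$, and the total loss is at most $C(d/M+M\log d)$.

$(ii)$ By \eqref{eq_t}, $t_{\lambda_1}\ne t_{1-\lambda_1}$ for small $\lambda_1$. Fix such $\lambda_1$, and let $t$ minimize $\psi_{\lambda_1}\psi_{\lambda_2}$. Then
$$\psi_{\lambda_1}(t)\psi_{\lambda_2}(t)>\psi_{\lambda_1}(t_{\lambda_1})\psi_{\lambda_2}(t_{\lambda_2}).$$
Let $N_1,N_2$ be independent, with probabilities proportional to $\pi_{\lambda_1}(l)^\alpha t^l$ and $\pi_{\lambda_2}(l)^\alpha t^l$. By the choice of $t$ we have $E(N_1+N_2)=1$. Let $S_n$ be the sum of $n$ independent copies of $N_1+N_2$. Since $m_\mu(k)\ge\prod_j\pi_{\mu_j}(k_j)$ on $\Delta$,
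$$\sum_km_\mu(k)^\alpha\ge\bigl(\psi_{\lambda_1}(t)\psi_{\lambda_2}(t)\bigr)^n\,\Prob(S_n=n).$$
By the local limit theorem, the last probability is of order $n^{-1/2}$. Thus $\HH_\alpha(m_\mu)\le\sum_jh_\alpha(\mu_j)-2cd$ for some $c>0$ and all large $n$, and $(i)$ completes the proof.
\end{proof}

\subsection{Sums of Bernoulli variables and the Poisson limit}
For two boxes, the balance condition can be relaxed considerably.

\begin{theorem}\label{thm_two}
Let $n\ge2$ and $0<q<1$. The distribution $B(n,q)$ maximizes $\HH_\alpha$, for all $\alpha\in[0,\infty]$, among sums of $n$ independent Bernoulli variables with total mean $nq$ if and only if
$$\frac1{n+1}\le q\le\frac n{n+1}.$$
\end{theorem}
\begin{proof}
Denote the parameters by $q_1,\ldots,q_n$ and the distribution of the sum by $f=(f_k)$. If $q<1/(n+1)$, then $0$ is the unique mode of $B(n,q)$. A small change of the parameters with the same mean keeps this mode and strictly decreases $f_0=\prod_i(1-q_i)$, so it increases $\HH_\infty$. The case $q>n/(n+1)$ is symmetric.

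Now let $q$ lie in the stated range. By Remark \ref{rem_main} and continuity it suffices to consider $1<\alpha<\infty$. Number the parameters so that $q_1$ is the largest and $q_2$ the smallest. Let $r$ be the distribution of the sum of the other $n-2$ variables, and put $s_k=r_k-r_{k-1}$ and $w_k=f_k^{\alpha-1}$. When $(q_1,q_2)$ is replaced by $(q_1-\varepsilon,q_2+\varepsilon)$, the derivative of $f_k$ at $\varepsilon=0$ is $(q_1-q_2)(s_k-s_{k-1})$. Hence the derivative of $\sum_kf_k^\alpha$ is $-\alpha(q_1-q_2)\Sigma$, where
$$\Sigma=\sum_{k=0}^{n-1}s_k(w_{k+1}-w_k).$$
It is enough to prove that $\Sigma\ge0$. Indeed, then for every $\eta>0$ the minimum of $\sum f_k^\alpha+\eta\sum q_i^2$ at the given mean is attained only when all $q_i$ are equal, and we can let $\eta\to0$.

By continuity we may assume that $0<q_i<1$. By Jensen's inequality,
$$\frac{f_1}{f_0}=\sum_i\frac{q_i}{1-q_i}\ge\frac{nq}{1-q}\ge1,$$
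and similarly $f_{n-1}\ge f_n$. The sequences $r$ and $f$ are log-concave, and $f_{k+1}-f_k$ is a combination of $s_{k-1},s_k,s_{k+1}$ with positive coefficients. Therefore a term of $\Sigma$ can be negative only if $r$ has a unique mode $j$, and either $k=j$ and $f_{j+1}<f_j$, or $k=j+1$ and $f_{j+2}>f_{j+1}$. Since $f$ is unimodal, at most one of these cases occurs. The substitution $q_i\mapsto1-q_i$ preserves $\Sigma$ and interchanges the cases, so we consider the first one. In this case $1\le j\le n-2$, because $f_1\ge f_0$.

Write $r_j/r_{j-1}=1+u$ with $u>0$. Lemma \ref{lem_sym} gives
$$s_{j-1}\ge r_{j-1}\frac{1+ju}{j(1+u)},\qquad\frac{f_j}{f_{j-1}}\ge1+u,\qquad1<\frac{f_j}{f_{j+1}}\le\frac{j+1}{j(1+u)}.$$
In particular, $ju<1$. Hence $\vartheta=s_j/s_{j-1}$ satisfies
$$0<\vartheta\le\frac{ju(1+u)}{1+ju}\le1.$$
Using $\log x\le x-1$, we obtain
$$\vartheta\log\frac{f_j}{f_{j+1}}\le\frac{u(1-ju)}{1+ju}\le\frac u{1+u}\le\log(1+u)\le\log\frac{f_j}{f_{j-1}}.$$
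Thus $w_{j-1}\le w_j^{1-\vartheta}w_{j+1}^\vartheta\le(1-\vartheta)w_j+\vartheta w_{j+1}$. After multiplication by $s_{j-1}$, this says that the terms of $\Sigma$ with $k=j-1$ and $k=j$ have a non-negative sum. All other terms are non-negative, so $\Sigma\ge0$.
\end{proof}

\begin{corollary}
Let $\lambda>0$. The sequence $\HH_\alpha(B(n,\lambda/n))$, $n\ge\lambda$, is non-decreasing for every $\alpha\in(0,\infty]$ if and only if $\lambda\ge1$. In this case, for every such $\alpha$, the supremum of $\HH_\alpha$ over all finite sums of independent Bernoulli variables with total mean $\lambda$ equals $\HH_\alpha(Poi(\lambda))$.
\end{corollary}
\begin{proof}
Let $1\le\lambda\le n$. A sum of $n$ Bernoulli variables is also a sum of $n+1$ such variables, one of which is zero. Theorem \ref{thm_two} with $n+1$ and $q=\lambda/(n+1)$ bounds its entropy by $\HH_\alpha(B(n+1,\lambda/(n+1)))$. This gives monotonicity. The limit equals $\HH_\alpha(Poi(\lambda))$, by \cite{BM} for finite $\alpha$ and by convergence in total variation for $\alpha=\infty$. If $\lambda<1$, then for large $n$ we have $\HH_\infty(B(n,\lambda/n))=-n\log(1-\lambda/n)$, which is strictly decreasing.
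\end{proof}

\section{Appendix}\label{sec_5}
The first lemma lists known results. The definition of Lorentzian polynomials given in Section \ref{sec_2} agrees with the original one by \cite[Theorem 2.30]{BH}.

\begin{lemma}\label{lem_lor}
The following statements hold.
\begin{itemize}
\item[$(i)$] Linear forms with non-negative coefficients are Lorentzian. The class of Lorentzian polynomials is closed under products, linear substitutions with non-negative matrices, and derivatives $D_v$ with $v\ge0$.
\item[$(ii)$] The Hessian form $C$ of a Lorentzian quadratic satisfies $C(v,v)C(w,w)\le C(v,w)^2$ for $v,w\ge0$. A polynomial $\sum_lf(l)x^ly^{n-l}$ is Lorentzian if and only if $f(l)/\binom nl$ is log-concave.
\item[$(iii)$] If $\phi$ is a positive log-concave sequence, then the linear map $x^k\mapsto\phi(k_j)x^k$ preserves the class of Lorentzian polynomials.
\item[$(iv)$] If $q$ is Lorentzian of degree $n$ in $n$ variables, then
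$$\partial_1\cdots\partial_nq\ge\frac{n!}{n^n}\inf_{t_i>0}\frac{q(t)}{t_1\cdots t_n}.$$
\end{itemize}
\end{lemma}
\begin{proof}
Statement $(i)$ is Theorem 2.10 and Corollaries 2.11 and 2.32 of \cite{BH}. Statement $(ii)$ is in Section 2 of \cite{BH}, and $(iv)$ is Theorem 3.5 of \cite{Gur}. By \cite[Theorem 3.2]{BH}, a homogeneous linear operator preserves Lorentzian polynomials of degree at most $n$ in each variable if it sends $\prod_i(x_i+y_i)^n$ to a Lorentzian polynomial in $(x,y)$. For the operator in $(iii)$ the image is
$$\Bigl(\sum_l\binom nl\phi(l)x_j^ly_j^{n-l}\Bigr)\prod_{i\ne j}(x_i+y_i)^n,$$
which is Lorentzian by $(i)$ and $(ii)$.
\end{proof}

\begin{lemma}\label{lem_var}
Let $n\ge d\ge2$ and $1<\alpha<\infty$. Put $\gamma=2^{\min\{\alpha,2\}-1}$. Then \eqref{eq_gap} holds with $\kappa=\frac{\gamma-1}{2(\gamma+1)}$.
\end{lemma}
\begin{proof}
By exchangeability, the covariance matrix of $K$ is a multiple of the identity on $\one^\perp$. So it suffices to prove that $E(K_1-K_2)^2\le2\lambda(1-\kappa)$. Given $K_1+K_2=s$, the variable $K_1$ has probabilities proportional to $\binom sl^\alpha$. Denote this conditional expectation by $E_s$. We claim that
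\begin{equation}\label{eq_cond}
E_s(K_1-K_2)^2\le(1-2\kappa)s,\quad s\ge2.
\end{equation}
Since $\binom sl$ decreases in $|2l-s|$, the left-hand side is non-increasing in $\alpha$, and we may assume that $\alpha\le2$. The relation $l\binom sl=(s-l+1)\binom s{l-1}$ gives $E_s[K_1^\alpha g(K_1)]=E_s[K_2^\alpha g(K_1+1)]$ for any $g$. Taking $g(l)=2l-s-1$ and $U=|K_1-K_2|/s$, we get
$$sE_s\bigl[U\bigl((1+U)^\alpha-(1-U)^\alpha\bigr)\bigr]=E_s\bigl[(1+U)^\alpha+(1-U)^\alpha\bigr].$$
On $[0,1]$ the function $(1+u)^\alpha-(1-u)^\alpha$ is concave, hence at least $2\gamma u$. The function $(1+u)^\alpha+(1-u)^\alpha$ is a power series in $u^2$ with non-negative coefficients, hence at most $2+(2\gamma-2)u^2$. Therefore
$$E_s(K_1-K_2)^2=s^2E_sU^2\le\frac{s^2}{\gamma(s-1)+1}\le\frac{2s}{\gamma+1},$$
which is \eqref{eq_cond}. For $s\le1$ the conditional second moment equals $s$. Since $E(K_1+K_2)=2\lambda$ and $\lambda\ge1$, we conclude that
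$$E(K_1-K_2)^2\le2\lambda-2\kappa(2\lambda-1)\le2\lambda(1-\kappa).\qedhere$$
\end{proof}

\begin{lemma}\label{lem_sym}
Let $f$ and $r$ be as in the proof of Theorem \ref{thm_two}, with all $q_i\in(0,1)$ and $q_1=\max_iq_i$. For $1\le j\le n-2$ and $\rho=r_j/r_{j-1}$,
$$\frac{r_{j-2}}{r_{j-1}}\le\frac{j-1}{j\rho},\qquad\frac{f_j}{f_{j-1}}\ge\rho,\qquad\frac{f_{j+1}}{f_j}\ge\frac{j\rho}{j+1}.$$
\end{lemma}
\begin{proof}
Put $x_i=q_i/(1-q_i)$. Up to constant factors, $r_k$ is the elementary symmetric polynomial $e_k$ of $x_3,\ldots,x_n$, and $f_k$ is that of $x_1,\ldots,x_n$. By Newton's inequalities, $k!e_k$ is log-concave, which gives the first bound. By log-concavity, adding a variable does not decrease the ratio of two consecutive elementary symmetric polynomials. This gives the second bound, and shows that for the third one it is enough to add only $x_1$.

For $i\ge3$ let $e_k^{(i)}$ be $e_k$ with $x_i$ omitted, and put $y_{ik}=x_ie_{k-1}^{(i)}/e_k$. Then $\sum_iy_{ik}=k$ and $(k+1)e_{k+1}/e_k=\sum_ix_i(1-y_{ik})$. Moreover, $y_{ik}$ is non-decreasing in $k$, by log-concavity of $e_k^{(i)}$. Hence
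$$j\rho-(j+1)\frac{e_{j+1}}{e_j}=\sum_{i\ge3}x_i(y_{ij}-y_{i,j-1})\le x_1.$$
It follows that $(j+1)(e_{j+1}+x_1e_j)\ge j\rho e_j+jx_1e_j=j\rho(e_j+x_1e_{j-1})$, which is the third bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Renyi}
A. R\'{e}nyi, \textit{On measures of entropy and information}, Proceedings of the 4th Berkeley Symposium on Mathematical Statistics and Probability. -- 1961. -- Vol.~1. -- P.~547--561.

\bibitem{SO}
L. A. Shepp, I. Olkin, \textit{Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution}, Contributions to Probability, Academic Press. -- 1981. -- P.~201--206.

\bibitem{Mateev}
P. Mateev, \textit{On the entropy of the multinomial distribution}, Theory of Probability and its Applications. -- 1978. -- Vol.~23. -- P.~188--190.

\bibitem{Har}
P. Harremo\"{e}s, \textit{Binomial and Poisson distributions as maximum entropy distributions}, IEEE Transactions on Information Theory. -- 2001. -- Vol.~47. -- P.~2039--2041.

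\bibitem{Joh}
O. Johnson, \textit{Log-concavity and the maximum entropy property of the Poisson distribution}, Stochastic Processes and their Applications. -- 2007. -- Vol.~117. -- P.~791--802.

\bibitem{Yu}
Y. Yu, \textit{Relative log-concavity and a pair of triangle inequalities}, Bernoulli. -- 2010. -- Vol.~16. -- P.~459--470.

\bibitem{CW}
Z. Chen, S. Wang, \textit{High-dimensional ultra-log-concave distributions}, arXiv:2609.23994.

\bibitem{BM}
F. Buryak, Yu. Mishura, \textit{Convexity and robustness of the R\'{e}nyi entropy}, arXiv:2103.04355.

\bibitem{HJ}
E. Hillion, O. Johnson, \textit{A proof of the Shepp--Olkin entropy concavity conjecture}, Bernoulli. -- 2017. -- Vol.~23. -- P.~3638--3649.

\bibitem{Wang}
H. Wang, \textit{The sharp R\'{e}nyi and Tsallis threshold in the Shepp--Olkin concavity problem}, arXiv:2609.27433.

\bibitem{MM}
A. Marsiglietti, J. Melbourne, \textit{Concentration inequalities for log-concave sequences}, arXiv:2205.08293.

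\bibitem{Hoeff}
W. Hoeffding, \textit{On the distribution of the number of successes in independent trials}, Annals of Mathematical Statistics. -- 1956. -- Vol.~27. -- P.~713--721.

\bibitem{Ego}
G. P. Egorychev, \textit{The solution of van der Waerden's problem for permanents}, Advances in Mathematics. -- 1981. -- Vol.~42. -- P.~299--305.

\bibitem{Fal}
D. I. Falikman, \textit{Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix}, Matematicheskie Zametki. -- 1981. -- Vol.~29. -- P.~931--938.

\bibitem{Gur}
L. Gurvits, \textit{On multivariate Newton-like inequalities}, arXiv:0812.3687.

\bibitem{BH}
P. Br\"{a}nd\'{e}n, J. Huh, \textit{Lorentzian polynomials}, Annals of Mathematics. -- 2020. -- Vol.~192. -- P.~821--891.

\bibitem{Berg}
C. Berg, \textit{On powers of Stieltjes moment sequences, I}, Journal of Theoretical Probability. -- 2005. -- Vol.~18. -- P.~871--889.

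\bibitem{London}
D. London, \textit{Some notes on the van der Waerden conjecture}, Linear Algebra and its Applications. -- 1971. -- Vol.~4. -- P.~155--160.

\bibitem{GL}
L. Gurvits, J. Leake, \textit{Counting matchings via capacity-preserving operators}, Combinatorics, Probability and Computing. -- 2021. -- Vol.~30. -- P.~956--981.
\end{thebibliography}
\end{document}
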